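# A short convergence proof for a Gauss–Newton-like method for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the local convergence theorem of Wang and Wang for their Gauss–Newton-like method. The rank-one term of the method only multiplies the Gauss–Newton step by a scalar, so the analysis reduces to bounding that scalar. We assume that the Jacobian is Lipschitz continuous with constant $\gamma$ near a root, and that it has full column rank at the root, with smallest singular value $\sigma$. On an explicit ball we obtain q-quadratic convergence with constant $2\gamma/\sigma$, which implies the original estimates.

**Key words:** Gauss–Newton method, rational approximation model, rank-one correction, nonlinear equations, local convergence

## 1. Introduction

Let $D\subset\mathbb R^n$ be open and convex, and let $F:D\to\mathbb R^m$ be continuously differentiable with Jacobian $J$. The problem is to find a root $x_*$ of

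$$F(x)=0. \tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $N(x_*,r)$ is the closed ball of radius $r$ about $x_*$. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $J_*=J(x_*)$.

The classical Gauss–Newton iteration is

$$x_{k+1}=x_k-g_k,\qquad g_k=(J_k^{\mathrm T}J_k)^{-1}J_k^{\mathrm T}F_k. \tag{1.2}$$

It is locally q-quadratically convergent when $J$ is Lipschitz continuous and $J_*$ has full column rank [4, Section 10.2]. In [6], this iteration was analyzed under a majorant condition. In [7], Saheya et al. used a rational model to obtain a rank-one correction of Newton's method for square systems, and established quadratic convergence. A third-order result for a Newton-type scheme based on that model is reported in [1]; it is not used here. In [9], Wang and Wang carried the correction over to (1.2) and proved local q-quadratic convergence [9, Theorem 3.4]. Their argument treats the corrected matrix as a perturbation of $J_*^{\mathrm T}J_*$ and bounds its inverse. We know of no other proof of their theorem.

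In this paper, we avoid estimating the corrected matrix. Its step is a scalar multiple of $g_k$, and the scalar differs from $1$ by $O(\|x_k-x_*\|)$. The theorem then follows from one division.

The ingredients have earlier sources. The rescaling identity is a case of the Sherman–Morrison formula [8] and is known in the theory of deflation. Its Newton form is stated in [2, Theorem 2.2], where it is attributed to Farrell et al. [5], and the Gauss–Newton form that we need is in [2, Section 3.4]. The bound on the model parameter $a_k$ below is essentially the one in [9]. That a relative error of order $\|x_k-x_*\|$ in the step preserves quadratic convergence is familiar from inexact Newton methods [3]. Our contribution is to combine these facts into a shorter proof with fewer hypotheses and a smaller constant. Everything needed is proved below.

Section 2 recalls the method, and Section 3 contains the proof. Section 4 tests the estimate on an example. Section 5 compares the two proofs, and Section 6 concludes.

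## 2. Description of the Gauss–Newton-like method

The method of [9] is derived from the rational model

$$F(x)\approx F_k+\frac{J_k(x-x_k)}{1+a_k^{\mathrm T}(x-x_k)}.$$

Put $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$. The parameter is chosen as

$$a_0=0,\qquad a_k=\frac{y_{k-1}^{\mathrm T}(y_{k-1}-J_ks_{k-1})}{\|y_{k-1}\|^2\,\|s_{k-1}\|^2}\;s_{k-1}\quad(k\ge1), \tag{2.1}$$

and the iteration is

$$x_{k+1}=x_k-\left(J_k^{\mathrm T}J_k+J_k^{\mathrm T}F_ka_k^{\mathrm T}\right)^{-1}J_k^{\mathrm T}F_k. \tag{2.2}$$

**Algorithm 2.1** (Wang and Wang [9])

**Step 0.** Choose $x_0$ and put $k=0$.

**Step 1.** Stop if $F_k=0$.

**Step 2.** Compute $a_k$ from (2.1) and $x_{k+1}$ from (2.2).

**Step 3.** Increase $k$ by one and return to Step 1.

These are formulas (2.5) and (2.11) of [9], which define the iteration analyzed there. The algorithm as printed in [9] omits a transpose and lists the update of the rank-one term after the step that uses it. A positive stopping tolerance would only truncate the sequence.

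## 3. Convergence analysis

**Assumption 3.1** *The point $x_*$ satisfies $F(x_*)=0$, and $N(x_*,r)\subset D$ for some $r>0$. Moreover:*

1. *There is $\gamma>0$ such that $\|J(x)-J(z)\|\le\gamma\|x-z\|$ for all $x,z\in N(x_*,r)$.*
2. *The matrix $J_*^{\mathrm T}J_*$ is nonsingular, that is, $\sigma:=\min_{\|v\|=1}\|J_*v\|>0$.*

We use the constants

$$\beta=\frac{3\sigma}{4},\qquad c=\frac{\gamma}{2\beta}=\frac{2\gamma}{3\sigma}.$$

The first lemma collects standard estimates, and the second is the rescaling identity.

**Lemma 3.2** *Let Assumption 3.1 hold and let $\varepsilon\le\min\{r,\sigma/(4\gamma)\}$. For $x,z\in N(x_*,\varepsilon)$ and $v\in\mathbb R^n$,*

$$\|F(z)-F(x)-J(x)(z-x)\|\le\frac\gamma2\|z-x\|^2, \tag{3.1}$$

$$\|F(z)-F(x)\|\ge\beta\|z-x\|,\qquad \|J(x)v\|\ge\beta\|v\|. \tag{3.2}$$

**Proof** The matrix $A=\int_0^1J(x+\tau(z-x))\,d\tau$ satisfies $F(z)-F(x)=A(z-x)$. The Lipschitz condition gives $\|A-J(x)\|\le\frac\gamma2\|z-x\|$, which proves (3.1). It also gives $\|A-J_*\|\le\gamma\varepsilon\le\sigma/4$, so $\|Av\|\ge\beta\|v\|$. Taking $v=z-x$ proves the first part of (3.2), and taking $z=x$ proves the second. □

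**Lemma 3.3** (cf. [2]) *Suppose that $J_k$ has full column rank and that $t_k:=a_k^{\mathrm T}g_k\ne-1$. Then the matrix in (2.2) is nonsingular, and*

$$x_{k+1}=x_k-\frac{g_k}{1+t_k}. \tag{3.3}$$

**Proof** Since $J_k^{\mathrm T}F_k=J_k^{\mathrm T}J_kg_k$, the matrix equals $J_k^{\mathrm T}J_k(I+g_ka_k^{\mathrm T})$. The last factor has determinant $1+t_k$ and maps $g_k$ to $(1+t_k)g_k$. □

**Theorem 3.4** *Let Assumption 3.1 hold, fix any $q\in(0,1)$, and put $\varepsilon=\min\{r,\,q\sigma/(4\gamma)\}$. For every $x_0\in N(x_*,\varepsilon)$, Algorithm 2.1 is well defined, its iterates stay in $N(x_*,\varepsilon)$, and each of its steps satisfies*

$$\|x_{k+1}-x_*\|\le\frac{2\gamma}{\sigma}\|x_k-x_*\|^2<q\|x_k-x_*\|. \tag{3.4}$$

*Hence the algorithm either stops at $x_*$ or converges to $x_*$ q-quadratically.*

**Proof** Write $e_k=x_k-x_*$. Suppose that $x_0,\dots,x_k\in N(x_*,\varepsilon)$ have been generated and that the preceding steps satisfy (3.4). By (3.2), the algorithm stops at $x_k$ exactly when $e_k=0$. So let $e_k\neq0$, and note that $c\|e_k\|\le q/6<1/6$.

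First, $\|a_k\|\le c$. This is clear for $k=0$. For $k\ge1$, we have $s_{k-1}\ne0$ because $\|e_k\|<\|e_{k-1}\|$. Then $\|y_{k-1}\|\ge\beta\|s_{k-1}\|>0$ by (3.2), so $a_k$ is defined. The Cauchy–Schwarz inequality and (3.1) give

$$\|a_k\|\le\frac{\|y_{k-1}-J_ks_{k-1}\|}{\|y_{k-1}\|\,\|s_{k-1}\|}\le\frac{\gamma}{2\beta}=c.$$

Next, $J_k$ has full column rank by (3.2), and $J_k(e_k-g_k)$ is the orthogonal projection of $J_ke_k-F_k$ onto the range of $J_k$. By (3.2), and by (3.1) with $z=x_*$,

$$\|e_k-g_k\|\le\frac1\beta\|J_ke_k-F_k\|\le c\|e_k\|^2.$$

It follows that $\|g_k\|\le\frac76\|e_k\|$, and therefore $|t_k|\le\frac76c\|e_k\|<\frac14$. By Lemma 3.3, $x_{k+1}$ is defined and

$$\|e_{k+1}\|=\frac{\|(e_k-g_k)+t_ke_k\|}{1+t_k}\le\frac43\left(1+\frac76\right)c\|e_k\|^2\le3c\|e_k\|^2\le\frac q2\|e_k\|.$$

Since $3c=2\gamma/\sigma$, this proves (3.4) and shows that $x_{k+1}\in N(x_*,\varepsilon)$. The induction is complete. □

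The hypotheses of [9, Theorem 3.4] include Assumption 3.1 and the bounds $\|J(x)\|\le\alpha$ on $D$ and $\|(J_*^{\mathrm T}J_*)^{-1}\|\le\mu$. The conclusion there also involves local lower and upper Lipschitz constants $0<m_0<M$ of $F$, where $m_0$ is denoted by $m$ in [9]. The following corollary therefore contains that theorem and its Corollary 3.5.

**Corollary 3.5** *In the setting of Theorem 3.4, let $\|J_*\|\le\alpha$, $\|(J_*^{\mathrm T}J_*)^{-1}\|\le\mu$ and $0<m_0\le M$. Then each step of Algorithm 2.1 satisfies*

$$\|x_{k+1}-x_*\|\le\mu\alpha\gamma\left(1+\frac M{m_0}\right)\|x_k-x_*\|^2,\qquad \|x_{k+1}-x_*\|<q^{k+1}\|x_0-x_*\|.$$

**Proof** Since $\sigma\le\alpha$ and $\sigma^{-2}\le\mu$, we have $2\gamma/\sigma\le2\mu\alpha\gamma\le\mu\alpha\gamma(1+M/m_0)$. Both estimates now follow from (3.4). □

## 4. Numerical example

The following example can be computed exactly. It is not needed for the proof, but it shows how far (3.4) could be improved.

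**Example 4.1** Let $m=n=1$, $F(x)=x-x|x|$ and $x_*=0$. Then $J(x)=1-2|x|$, so Assumption 3.1 holds with $r=1$, $\gamma=2$ and $\sigma=1$, although $F$ is not twice differentiable at $0$. Take $q=1/2$ and $0<|x_0|\le1/16$. Theorem 3.4 gives $|x_{k+1}|\le4x_k^2\le|x_k|/4$.

We claim that the iterates are nonzero and alternate in sign. The first step gives $x_1=-x_0|x_0|/(1-2|x_0|)$. Suppose that $x_{k-1}$ and $x_k$ have opposite signs. As $F$ is odd, we may assume that $x_{k-1}=-w<0<u=x_k$. Formulas (2.1) and (3.3) give

$$a_k=\frac{u^2+2uw-w^2}{(u+w)(u+w-u^2-w^2)},\qquad x_{k+1}=-u^2\,\frac{1-a_k(1-u)}{(1-2u)(1+t_k)}.$$

Since $u\le w/4$, we have $a_k<0$. Together with $|t_k|<1/4$, this gives $x_{k+1}<0$ and proves the claim.

As $k\to\infty$, the quantities $w$, $u/w$ and $t_k$ tend to $0$, so the displayed expression for $a_k$ tends to $-1$. Consequently

$$\lim_{k\to\infty}\frac{|x_{k+1}|}{|x_k|^2}=2=\frac\gamma\sigma.$$

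## 5. Results and discussion

1. The proof in [9] invokes the Gauss–Newton convergence theorem for the first step and the Banach perturbation lemma for the later ones. The proof above needs neither. A single estimate covers every step, including the first, and the bound on the inverse of the corrected matrix is replaced by $1+t_k>3/4$.

2. We use no second derivatives of $F$, no Lipschitz constant for $J^{\mathrm T}J$, and no upper bound on $\|J\|$ or $\|F\|$. The constants $\alpha$, $\mu$, $m_0$ and $M$ enter only when the result is translated into the notation of [9].

3. The constant $2\gamma/\sigma$ is smaller than the one in [9]. By Example 4.1, under Assumption 3.1 the exponent $2$ in (3.4) cannot be raised, and the constant is within a factor of two of the best possible.

4. The theorem in [9] asserts only that some radius $\varepsilon$ exists. Ours is explicit, but we do not claim that it is optimal or that it exceeds the radius chosen in the proof there.

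## 6. Conclusion

Near a root at which the Jacobian has full column rank and is locally Lipschitz continuous, the method of Wang and Wang is the Gauss–Newton method with step length $1/(1+a_k^{\mathrm T}g_k)$. Boundedness of $a_k$ keeps this length within $O(\|x_k-x_*\|)$ of $1$, and their convergence theorem follows directly. Since the proof uses only $\|a_k\|\le c$, it applies to any other choice of the model parameter that satisfies this bound.
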